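# How Widely Must the Hash Key Be Shared? Tight Bounds for Private Distributed Cardinality Estimation without a Group Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-based protocols for private distributed cardinality estimation, such as DP-DICE, require all $d$ data holders to share one random hash function. We determine what is possible when each key is known to only some of them. For every pattern of key sharing and every choice of message-length exponents, we find the optimal relative error. It equals the error of the best inclusion–exclusion formula that uses only those groups of holders whose weighted fractional cover by keys is at most one. A differentially private protocol comes arbitrarily close to this error, and no protocol, private or not, can go below it. In particular, if every $t$ holders share a key, the optimal message length on a universe of size $N$ is $\Theta(N^{1-t/k})$, where $k>t$ is the degree needed to approximate the OR of $d$ bits to the required accuracy. With $\log^2N$ holders, pairwise keys save at most a polylogarithmic factor over sending the whole set. The lower bound rests on a smoothing lemma: after a small perturbation of its input, any $b$-bit sketch has Fisher information $O(b/N)$ in every direction.

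## 1 Introduction

In private distributed cardinality estimation (PDCE), $d$ data holders (DHs) want the size of the union of their sets without exposing who holds which element. Sketch-based solutions begin by giving every DH the same random hash function. The following situations do not provide one.

**Bilateral Agreements.** Publishers measuring their joint audience may have keys in pairs, for instance from static Diffie–Hellman, but no key common to all.

**Overlapping Consortia.** Hospitals belong to regional and specialist networks, each with its own key. A national count cuts across these networks.

**Uncoordinated Devices.** Routers of different operators summarize traffic using their own coins, and their uplinks have very different capacities.

The common hash function is central to the work of Wang et al. [1]. They showed that a curious DH can use its knowledge of the hash to break the privacy of the protocol of Hu et al. [2]. Their protocol DP-DICE repairs the leak with noise and keeps the common hash, whose key comes from a group key exchange among all the DHs. For fixed accuracy and privacy, its sketches have $O(\log N)$ bits, where $N$ bounds the cardinality.

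We ask whether keys held by smaller groups can replace this group key. The closest earlier result is due to Gavinsky, Ito and Wang [3]. For a gap version of $d$-party parity, they proved an $\Omega(N^{1-t/d})$ bound when every $t\ge2$ players share a key, and an $\Omega(N^{1-2/d})$ bound without keys. Their bounds transfer to unions by a direct reduction, but it needs a relative error exponentially small in $d$. Our contributions are as follows.

- We give a differentially private protocol for any pattern of keys and any message budgets. It estimates those intersections that the keys make affordable and combines them by approximate inclusion–exclusion.

- We prove that this protocol is optimal among all one-message protocols (Theorem 1). For fixed $d$ and equal budgets, the bounds on message length match up to a constant factor when the universe has size $O(N)$, and up to a logarithmic factor otherwise.

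- We show that keys of $t$ DHs force messages of $N^{1-2t/\sqrt d}/d^{O(t)}$ bits even at relative error $1/3$. For classical messages without keys, we also improve the parity bound of [3] to the tight $\Theta(N^{1-1/d})$.

## 2 Problem Formulation

### 2.1 PDCE with Partially Shared Keys

DH $j\in[d]=\{1,\dots,d\}$ holds a subset $S_j$ of a finite universe $U$. We want to estimate $n=|\bigcup_jS_j|$, given that $n\le N$, where $2\le N\le|U|$.

A *key structure* $\mathcal K$ is a family of nonempty subsets of $[d]$ that contains all singletons. Each group $G\in\mathcal K$ has a key $r_G$ known to its members. The singleton keys are the DHs' private coins. DP-DICE is the case $[d]\in\mathcal K$.

### 2.2 Threat Model and Goals

- **Assumption 1.** The keys are finitely supported random variables of any length. They are independent of each other and of the data.

- **Assumption 2.** DH $j$ sends the computation parties (CPs) one message of $b_j\ge1$ bits, determined by $S_j$ and its keys. A public beacon, or a seed broadcast by the CPs, counts as a key of the group $[d]$.

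- **Assumption 3.** The CPs act as one trusted randomized party, which they may emulate by secure computation as in [1]. We measure messages before secret sharing. In our lower bounds, the CPs know all keys and have unlimited computing power.

- **Assumption 4.** The DHs follow the protocol but are curious, and the estimate $\hat n$ is published.

We have three targets.

- **Target 1.** The protocol is *$(\alpha,\Delta)$-accurate*: on every input with $n\le N$, we have $|\hat n-n|\le\alpha n+\Delta$ with probability at least $2/3$.

- **Target 2.** The protocol is *$\varepsilon$-differentially private* [4] for every fixed value of the keys. That is, changing which DHs hold one element changes the probability of any output event by a factor of at most $\exp(\varepsilon)$.

- **Target 3.** The lengths $b_j$ are small.

Target 1 covers inputs that depend on any fixed public function, so a standardized unkeyed hash is not a key. Except in Section 6.3, hidden constants may depend on $d$, $\mathcal K$, $\alpha$ and the exponents $\beta$ introduced below.

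## 3 Preliminaries

We first define the two quantities in our answer. We then collect analytic tools and describe the obstacles to a lower bound.

### 3.1 Approximate Inclusion–Exclusion

A *complex* is a family $\mathcal A$ of subsets of $[d]$ that contains $\emptyset$ and is closed under taking subsets. Define

$$\operatorname{err}(\mathcal A)=\min_{(c_A)}\ \max_{a\in\{0,1\}^d\setminus\{0\}}\Big|1-\sum_{\emptyset\ne A\in\mathcal A}c_A\prod_{j\in A}a_j\Big|.$$

Write $S_A=\bigcap_{j\in A}S_j$. Summing over the membership vectors of the elements of the union shows that optimal coefficients satisfy

$$\Big|n-\sum_{\emptyset\neq A\in\mathcal A}c_A|S_A|\Big|\le\operatorname{err}(\mathcal A)\,n.\tag{1}$$

Let $E_k$ be the error of the complex of all sets of size at most $k$, the case studied by Linial and Nisan [5]. By symmetrization,

$$E_k=\min\Big\{\max_{i\in[d]}|q(i)|:\ \deg q\le k,\ q(0)=1\Big\}.$$

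For $\alpha\le1/3$, the least $k$ with $E_k<\alpha$ is within absolute constant factors of $\min\{d,\sqrt{d\log(1/\alpha)}\}$ [6, 7]. We need the following standard dual form.

**Lemma 1.** *Let $\xi=\operatorname{err}(\mathcal A)>0$. There are distributions $\nu_0,\nu_1$ on $\{0,1\}^d$ that have the same marginal on every $A\in\mathcal A$ and give the nonzero vectors total mass $(1-\xi)/2$ and $(1+\xi)/2$, respectively.*

*Proof.* By linear programming duality, there is a function $\psi$ on the nonzero vectors with $\sum|\psi|=1$ and $\sum\psi=\xi$ that is orthogonal to $\prod_{j\in A}a_j$ for all nonempty $A\in\mathcal A$. Let $\nu_1$ and $\nu_0$ be its positive and negative parts, each completed to a distribution by mass at $0$. Their moments agree on $\mathcal A$. Since $\mathcal A$ is a complex, so do their marginals. ∎

### 3.2 Fractional Covers

For $\beta\in[0,1]^d$ and $A\subseteq[d]$, define

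$$\operatorname{cov}_\beta(A)=\min\Big\{\sum_{G\in\mathcal K}v_G:\ v\ge0,\ \sum_{G\ni j}v_G\ge\beta_j\text{ for all }j\in A\Big\}.$$

A *packing* of $A$ is a nonnegative vector $(u_j)_{j\in A}$ with $\sum_{j\in A\cap G}u_j\le1$ for all $G\in\mathcal K$. The singletons force $u_j\le1$. By duality, $\operatorname{cov}_\beta(A)$ is the maximum of $\sum_{j\in A}\beta_ju_j$ over packings. We write $\operatorname{cov}(A)$ when all $\beta_j=1$.

### 3.3 Fisher Information and Matrix Concavity

Entropy $H$ and relative entropy $D$ use natural logarithms, and $D_{\rm sym}(P,Q)=D(P\|Q)+D(Q\|P)$. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the positive semidefinite order.

Let $P_z$ be a smooth family of distributions with a fixed finite support. Its *score* is $\sigma=\nabla_z\ln P_z(M)$, where $M\sim P_z$. Its *Fisher matrix* is $J(z)=\mathbb E[\sigma\sigma^{\mathsf T}]$. Taylor expansion gives

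$$D_{\rm sym}(P_z,P_{z+sx})=s^2x^{\mathsf T}J(z)x+o(s^2).\tag{2}$$

**Lemma 2** (Lieb's concavity theorem, in Ando's form [8]). *If $u_1,\dots,u_k\ge0$ and $\sum_ju_j\le1$, then $(B_1,\dots,B_k)\mapsto B_1^{u_1}\otimes\cdots\otimes B_k^{u_k}$ is jointly concave on positive semidefinite matrices with respect to $\preceq$. Here $B^0=I$.*

### 3.4 Challenges

- **Challenge 1. No fixed input distribution is hard.** For any given distribution, some fixed hash function works on most inputs and can be built into the protocol. The hard inputs must therefore depend on the protocol.

- **Challenge 2. Correlated inputs can act as keys.** The argument in [3] controls this effect by using input bits that are $(d-1)$-wise independent. However, $k$-wise independence determines the probability of an OR up to $2^{-\Omega(k)}$ [9]. At constant accuracy we need the distributions of Lemma 1. These merely have matching marginals, a much weaker condition [10], and they may correlate any two DHs strongly.

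## 4 Our Method

We state the main result and then give the protocol. DH $j$ has a budget of about $N^{1-\beta_j}$ bits, and we call a set $A$ of DHs *visible* if $\operatorname{cov}_\beta(A)\le1$.

**Theorem 1.** *Fix $d$, $\mathcal K$, $\beta\in[0,1]^d$ and $\alpha\in(0,1)$. Define the complexes*

$$\mathcal V=\{A:\operatorname{cov}_\beta(A)\le1\},\qquad\mathcal V^\circ=\{A:\operatorname{cov}_\beta(A)<1\}.$$

*(a) If $\alpha>\operatorname{err}(\mathcal V)$, then for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-differentially private, $(\alpha,O(1/\varepsilon))$-accurate protocol with*

$$b_j=\begin{cases}O\big(\varepsilon^{-1}N^{1-\beta_j}\log(2|U|/N)\big),&\beta_j<1,\\ O\big(\varepsilon^{-1}\log N\log|U|\big),&\beta_j=1.\end{cases}$$

*(b) If $\alpha<\operatorname{err}(\mathcal V)$, there is $\eta>0$ such that, for all large $N$, no $(\alpha,\eta N)$-accurate protocol has $b_j\le N^{1-\beta_j+\eta}$ for all $j$.*

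*(c) If $\alpha<\operatorname{err}(\mathcal V^\circ)$, there is $\eta>0$ such that, for all large $N$, no $(\alpha,\eta N)$-accurate protocol has $b_j\le\eta N^{1-\beta_j}$ for all $j$.*

Parts (b) and (c) do not assume privacy. This section proves (a), and Section 5 proves the rest.

### 4.1 Our Cover Sketch

**Data Structure.** Let $w=\lceil\log_2N\rceil$, $C_0=20d2^d$ and $m=\lceil C/\varepsilon\rceil$, where $C\ge12d$ is a sufficiently large constant. Embed $U$ in the field of order $2^{\lceil\log_2|U|\rceil}$. The key $r_G$ is a uniformly random affine map $h_G$ of this field, so its values are uniform and pairwise independent. Let $\rho$ count trailing zeros in the binary representation.

For each nonempty $A\in\mathcal V$, fix an optimal cover $v^A$. It has total weight at most one and vanishes on groups that miss $A$. For $j\in A$ and a level $\ell\in\{0,\dots,w\}$, define the *pool*

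$$U_{j,A,\ell}=\{e\in U:\ \rho(h_G(e))\ge\lceil v^A_G\ell\rceil\text{ for all }G\ni j\}.$$

DH $j$ can compute this pool from its own keys. An element lies in it with probability at most $2^{-\beta_j\ell}$. An element lies in the pools of all $j\in A$ with probability

$$\pi_{A,\ell}=\prod_G2^{-\lceil v^A_G\ell\rceil}\ge2^{-\ell-|\mathcal K|},\tag{3}$$

and these events are pairwise independent over elements. Note that $\pi_{A,0}=1$.

**Sketch Generation.** For each $A\in\mathcal V$ containing $j$ and each level $\ell$, DH $j$ forms a list $L_{j,A,\ell}$. If the pool has more than $C_0|U|2^{-\beta_j\ell}$ elements, the list is empty. Otherwise it consists of the first $\lfloor3C_0m2^{(1-\beta_j)\ell}\rfloor$ elements of $S_j\cap U_{j,A,\ell}$ in a fixed order of $U$, or all of them if there are fewer.

### 4.2 Our Protocol

**Data Collection Phase.** DH $j$ sends its keys, the number $|S_j|$ and its lists. Each list is encoded as a subset of its pool and padded to a fixed length.

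**Data Aggregation Phase.** The CPs take three steps, using independent Laplace variables.

1. Compute $\tilde T=\sum_j|S_j|+\operatorname{Lap}(2d/\varepsilon)$. Let $\ell$ be the largest level with $m2^\ell\le\tilde T$, or $0$ if there is none.
2. For each nonempty $A\in\mathcal V$, compute $\tilde Z_A=\big|\bigcap_{j\in A}L_{j,A,\ell}\big|+\operatorname{Lap}(d2^{d+2}/\varepsilon)$.
3. Publish $\hat n=\sum_Ac_A\tilde Z_A/\pi_{A,\ell}$, where the $c_A$ attain $\operatorname{err}(\mathcal V)$.

**Error Analysis.** Except with probability $\exp(-3)<1/20$, the noise in $\tilde T$ has magnitude at most $m/2$. Fix such a value of $\tilde T$. This fixes $\ell$ and leaves the distribution of the keys unchanged. Since $n\le\sum_j|S_j|\le dn$ and $n\le2^w$, we have

$$n\le3m2^\ell,\qquad\text{and}\qquad2^\ell\le2dn/m\ \text{ if }\ell\ge1.\tag{4}$$

At level $\ell$, each of at most $d2^{d-1}$ lists is subject to two caps. By (4) and Markov's inequality, each cap is exceeded with probability at most $1/C_0$. So, except with probability $1/20$, the output equals the estimate $\hat n^*$ computed without caps.

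Without caps, $\tilde Z_A/\pi_{A,\ell}$ has mean $|S_A|$ and variance at most

$$n(\pi_{A,\ell}^{-1}-1)+O(\varepsilon^{-2}\pi_{A,\ell}^{-2}).$$

For $\ell=0$ this is $O(\varepsilon^{-2})$. For $\ell\ge1$, (3) and (4) bound it by $O(n^2/m+n^2/(\varepsilon m)^2)=O(n^2/C)$. For large $C$, Chebyshev's inequality therefore gives

$$\Big|\hat n^*-\sum_Ac_A|S_A|\Big|\le(\alpha-\operatorname{err}(\mathcal V))\,n+O(1/\varepsilon)$$

with probability at least $9/10$. Together with (1), this proves the accuracy claim, with total failure probability at most $1/5$.

### 4.3 Differential Privacy

Fix the keys and change which DHs hold one element $e$. The sum $\sum_j|S_j|$ changes by at most $d$, so Step 1 is $\varepsilon/2$-differentially private.

The pools do not depend on the data. Each list changes in at most two elements: $e$, and one element that crosses the cutoff. Each intersection size therefore changes by at most $d+1\le2d$. There are fewer than $2^d$ intersections, so Step 2 is $\varepsilon/2$-differentially private for every $\ell$. Composition gives Target 2.

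### 4.4 Protocol Complexities

A set of at most $P$ elements has at most $\binom{P+L}{L}$ subsets of size at most $L$. A list of DH $j$ at level $\ell$ thus takes

$$O\big(m\,2^{(1-\beta_j)\ell}\log(2+|U|2^{-\ell})\big)$$

bits. If $\beta_j<1$, the sum over levels is within a constant factor of the term $\ell=w$. If $\beta_j=1$, the sum is $O(m\log N\log|U|)$. The keys and $|S_j|$ take $O(\log|U|)$ further bits. This completes the proof of Theorem 1(a).

## 5 Optimality

We first perturb each DH's input so that its message is insensitive in every direction. We then bound how much the keys can align the DHs' remaining sensitivities. Finally, we move continuously from $\nu_0$ to $\nu_1$.

Throughout this section, all sets lie in a fixed $N$-element subset of $U$ and are written as vectors in $\{0,1\}^N$.

### 5.1 Smoothing an Arbitrary Sketch

**Lemma 3.** *Let $W(x,r)\in\{0,1\}^b$ be any function of $x\in\{0,1\}^N$ and a finitely supported random variable $r$, where $b\ge1$. Let $0<\gamma<1/4$. There are distributions $K_z$ on $\{0,1\}^N$, indexed by $z\in[0,1]^N$, that are affine in each $z_i$, do not depend on the value of $r$, and have the following properties. Write $P^r_z$ for the law of $W(X,r)$ when $X\sim K_z$ and $r$ is fixed.*

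1. *For $z\in\{0,1\}^N$, we have $\mathbb E_{X\sim K_z}\|X-z\|_1\le5\sqrt\gamma\,N$.*
2. *For every $r$, the support of $P_z^r$ does not depend on $z$, and its Fisher matrix satisfies $J^r(z)\preceq\gamma^{-1}I$.*
3. *For every $z$, we have $\mathbb E_rJ^r(z)\preceq\dfrac{b}{4\gamma^3N}\,I$.*

*Proof.* The idea is to choose an input distribution whose mean is near $z$ and whose message has as much entropy as possible.

**Step 1: a stable choice of distribution.** For a distribution $q$ on $\{0,1\}^N$, let $\bar q$ be its mean, and let $q^r$ be the law of $W(X,r)$ for $X\sim q$. Put $\lambda=b/(\gamma N)$. For $y\in[0,1]^N$, define

$$\Phi_y(q)=-\mathbb E_rH(q^r)+\frac\lambda2\|\bar q-y\|^2+\frac14\sum_xq(x)^2.$$

The last term makes $\Phi_y$ strictly convex. Its minimizer $q_y$ is therefore unique and continuous in $y$.

Let $q=q_y$, let $p$ be any distribution, and put $q_{(s)}=(1-s)q+sp$ for $0<s<1$. We have the identity

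$$H(q_{(s)}^r)=(1-s)H(q^r)+sH(p^r)+(1-s)D(q^r\|q_{(s)}^r)+sD(p^r\|q_{(s)}^r).$$

It follows that

$$\Phi_y(q)\le\Phi_y(q_{(s)})\le(1-s)\Phi_y(q)+s\Phi_y(p)-s\,\mathbb E_rD(p^r\|q_{(s)}^r)-\frac\lambda2s(1-s)\|\bar p-\bar q\|^2.$$

Rearranging, dividing by $s$ and letting $s\to0$ gives

$$\Phi_y(p)-\Phi_y(q_y)\ge\mathbb E_rD(p^r\|q_y^r)+\frac\lambda2\|\bar p-\bar q_y\|^2.$$

Take $p=q_{y'}$, and add the same inequality with $y$ and $y'$ exchanged. With $\delta=\bar q_y-\bar q_{y'}$, the left sides sum to $\lambda\langle\delta,y-y'\rangle$. Hence

$$\mathbb E_rD_{\rm sym}(q_y^r,q_{y'}^r)\le\lambda\big(\langle\delta,y-y'\rangle-\|\delta\|^2\big)\le\frac\lambda4\|y-y'\|^2.\tag{5}$$

Next compare $q_y$ with the point mass at $z\in\{0,1\}^N$. Since $H(q_y^r)\le b\ln2$ and $b\ln2+\frac14\le b$, we get $\|\bar q_y-y\|^2\le\|z-y\|^2+2b/\lambda$. Consequently,

$$\|\bar q_y-z\|\le2\|y-z\|+\sqrt{2\gamma N}.\tag{6}$$

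**Step 2: making the choice affine in each coordinate.** Let $\theta_i=\gamma+(1-2\gamma)z_i$, and let $V_1,\dots,V_N$ be independent and uniform on $[0,1]$. Define $Y_i(z)$ by clipping

$$\frac{(1-\gamma)\theta_i+\gamma-V_i}{\gamma}$$

to $[0,1]$. Then $Y_i(z)$ equals $1$ with probability $(1-\gamma)\theta_i$ and $0$ with probability $(1-\gamma)(1-\theta_i)$. With the remaining probability $\gamma$, it is uniform on $(0,1)$. Set

$$K_z=\mathbb E_V\,q_{Y(z)}.$$

With respect to a fixed product measure, $Y(z)$ has a density that is positive and affine in each $z_i$, on an open neighborhood of $[0,1]^N$. So $K_z$ is affine in each $z_i$, and the support of $P_z^r$ is constant on that neighborhood.

**Step 3: the three bounds.** For Boolean $z$, we have $Y_i=z_i$ with probability $(1-\gamma)^2$, so $\mathbb E\|Y-z\|^2\le2\gamma N$. Because $z$ is Boolean, the expectation of $\|X-z\|_1$ given $Y$ equals $\|\bar q_Y-z\|_1$. By (6) and Cauchy–Schwarz,

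$$\mathbb E\|X-z\|_1\le\sqrt N\cdot3\sqrt{2\gamma N}\le5\sqrt\gamma\,N.$$

This is property 1.

The Fisher matrix of $Y(z)$ is diagonal, with entries

$$\frac{(1-2\gamma)^2(1-\gamma)}{\theta_i(1-\theta_i)}\le\frac1\gamma.$$

For fixed $r$, the message is obtained from $Y$ by a channel that does not depend on $z$. Its score is thus the conditional expectation of the score of $Y$, and Jensen's inequality gives property 2.

Finally, using the same $V$ for $z$ and $z'$ gives $\|Y(z)-Y(z')\|\le\|z-z'\|/\gamma$. By (5) and the joint convexity of relative entropy,

$$\mathbb E_rD_{\rm sym}(P_z^r,P_{z'}^r)\le\frac{\lambda}{4\gamma^2}\|z-z'\|^2.$$

Letting $z'\to z$ along a line and applying (2) gives property 3. ∎

Property 3 holds at every point $z$. It therefore applies however strongly the DHs' points are correlated, which resolves Challenge 2.

### 5.2 The Effect of the Keys

The next lemma is a matrix version of Finner's inequality [11].

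**Lemma 4.** *For $j\in A$, let $T_j$ be a matrix that depends only on the keys of DH $j$. Suppose that $0\preceq T_j\preceq I$ always and that $\mathbb ET_j\preceq\mu_jI$. Then every packing $u$ of $A$ satisfies*

$$\mathbb E\bigotimes_{j\in A}T_j\preceq\Big(\prod_{j\in A}\mu_j^{u_j}\Big)I.$$

*Proof.* Since $u_j\le1$, we have $T_j\preceq T_j^{u_j}$, and hence $\bigotimes_jT_j\preceq\bigotimes_jT_j^{u_j}$.

Average over one key $r_G$, with the others fixed. Only the factors with $j\in G$ vary, and their exponents sum to at most one. Lemma 2 and Jensen's inequality give

$$\mathbb E_{r_G}\bigotimes_jT_j^{u_j}\preceq\bigotimes_j(\mathbb E_{r_G}T_j)^{u_j}.$$

By independence, $\mathbb E_{r_G}T_j$ still depends only on the keys of DH $j$, so we can repeat this for every key. The result is $\bigotimes_j(\mathbb ET_j)^{u_j}$, whose norm is at most $\prod_j\mu_j^{u_j}$. ∎

### 5.3 Indistinguishable Inputs

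We view an input as a $d\times N$ Boolean matrix whose $j$th row is the set of DH $j$.

**Theorem 2.** *Let $\nu_0,\nu_1$ be distributions on $\{0,1\}^d$ with the same marginal on every member of a complex $\mathcal A$. Fix a protocol, a number $0<\gamma<1/4$, and a packing $u^A$ of each $A\notin\mathcal A$. Put $\mu_j=b_j/(4\gamma^2N)$ and*

$$\Gamma=\sum_{A\notin\mathcal A}\Big(N\gamma^{-|A|}\prod_{j\in A}\mu_j^{u_j^A}\Big)^{1/2}.$$

*There are random inputs $X^0,X^1$, independent of the keys, with the following properties.*

1. *Each $X^h$ is coupled to a matrix $Z^h$ with independent columns of law $\nu_h$ so that $\mathbb E\|X^h-Z^h\|_1\le5d\sqrt\gamma\,N$.*
2. *The joint laws of all keys and messages under $X^0$ and $X^1$ are within total variation distance $\Gamma$.*

*Proof.* Apply Lemma 3 to the message function of each DH $j$, obtaining $K_{j,z}$, $P^r_{j,z}$ and $J_j^r(z)$. Given $Z^h$, draw the rows $X^h_j\sim K_{j,Z^h_j}$ independently. The first claim follows from property 1.

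Let $f(r,M)\in[0,1]$ be any function of the keys and messages. For a matrix $z\in[0,1]^{d\times N}$ with rows $z_j$, put

$$F(z)=\mathbb E_r\sum_Mf(r,M)\prod_{j=1}^dP^r_{j,z_j}(M_j).$$

This function is affine in each entry of $z$. Let $\varphi(s)=\mathbb EF(Z)$, where $Z$ has independent columns of law $(1-s)\nu_0+s\nu_1$. We must show that $|\varphi(1)-\varphi(0)|\le\Gamma$, so it suffices to prove $|\varphi'(s)|\le\Gamma$.

Write $Z^{i\leftarrow a}$ for $Z$ with column $i$ replaced by $a$. The product rule gives

$$\varphi'(s)=\mathbb E\sum_{i=1}^N\sum_{a\in\{0,1\}^d}\big(\nu_1(a)-\nu_0(a)\big)F(Z^{i\leftarrow a}).$$

Let $\partial_{A,i}=\prod_{j\in A}\partial/\partial z_{ji}$. Since $F$ is affine in each entry,

$$F(Z^{i\leftarrow a})=\sum_{A\subseteq[d]}\partial_{A,i}F(Z)\prod_{j\in A}(a_j-Z_{ji}).$$

Define

$$\omega_{A,i}=\sum_a\big(\nu_1(a)-\nu_0(a)\big)\prod_{j\in A}(a_j-Z_{ji}).$$

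For fixed $Z$, the product is a fixed sign times the indicator of one pattern of $(a_j)_{j\in A}$. Hence $|\omega_{A,i}|\le1$, and $\omega_{A,i}=0$ for $A\in\mathcal A$. We obtain

$$\varphi'(s)=\sum_{A\notin\mathcal A}\mathbb E\sum_i\omega_{A,i}\,\partial_{A,i}F(Z).\tag{7}$$

Now fix $Z$ and $A\notin\mathcal A$. Draw the keys, and then draw independent messages $M_j\sim P^r_{j,Z_j}$ with scores $\sigma_j\in\mathbb R^N$. Then

$$\partial_{A,i}F(Z)=\mathbb E\Big[f(r,M)\prod_{j\in A}\sigma_{j,i}\Big].$$

Let $\zeta=\sum_i\omega_{A,i}\,\mathbf e_i^{\otimes|A|}$, where the $\mathbf e_i$ are the standard basis vectors. Since $A\ne\emptyset$, we have $\|\zeta\|^2\le N$. Cauchy–Schwarz and the conditional independence of the messages give

$$\Big(\sum_i\omega_{A,i}\,\partial_{A,i}F(Z)\Big)^2\le\mathbb E\Big(\sum_i\omega_{A,i}\prod_{j\in A}\sigma_{j,i}\Big)^2=\zeta^{\mathsf T}\Big(\mathbb E_r\bigotimes_{j\in A}J_j^r(Z_j)\Big)\zeta.$$

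By Lemma 3, the matrices $T_j=\gamma J_j^r(Z_j)$ satisfy the hypotheses of Lemma 4 with the stated $\mu_j$. The right side is therefore at most $N\gamma^{-|A|}\prod_{j\in A}\mu_j^{u_j^A}$. Substituting into (7) completes the proof. ∎

### 5.4 Lower Bound for Cardinality Estimation

**Theorem 3.** *Let $\mathcal A$ be a complex, let $0<g\le\operatorname{err}(\mathcal A)-\alpha$, and put $\gamma=(g/(960d))^2$. If $N\ge(96/g)^2$, then every $(\alpha,gN/4)$-accurate protocol has $\Gamma\ge1/6$, for every choice of packings.*

*Proof.* Let $\xi=\operatorname{err}(\mathcal A)$, and apply Theorem 2 to the distributions of Lemma 1. Put $p_0=(1-\xi)/2$ and $p_1=(1+\xi)/2$.

The number of nonzero columns of $Z^h$ is binomial, with mean $p_hN$ and standard deviation at most $\sqrt N/2$. The union size $n$ of $X^h$ differs from this number by at most $\|X^h-Z^h\|_1$. By Markov's inequality,

$$\Pr\big(|n-p_hN|\ge gN/8\big)\le\frac4{g\sqrt N}+\frac{40d\sqrt\gamma}{g}\le\frac1{12}.$$

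Let $\tau=(1-\alpha\xi)/2$. Then $(1-\alpha)p_1\ge\tau+g/2$ and $(1+\alpha)p_0\le\tau-g/2$. Suppose that $|n-p_hN|<gN/8$ and that the estimate is accurate. Then $\hat n>\tau N$ if $h=1$, and $\hat n<\tau N$ if $h=0$.

The event $\hat n>\tau N$ thus has probability at least $7/12$ under $X^1$ and at most $5/12$ under $X^0$. By Theorem 2, the difference is at most $\Gamma$. ∎

*Proof of Theorem 1(b) and (c).* Apply Theorem 3 with $\mathcal A=\mathcal V$ for (b) and $\mathcal A=\mathcal V^\circ$ for (c). Take $g=\operatorname{err}(\mathcal A)-\alpha$ and $\eta\le g/4$, and choose packings with $\sum_j\beta_ju_j^A=\operatorname{cov}_\beta(A)$.

In (b), the square of the term of $\Gamma$ indexed by $A$ is $O(N^{1-\operatorname{cov}_\beta(A)+d\eta})$. Every $A\notin\mathcal V$ has $\operatorname{cov}_\beta(A)>1$. So $\Gamma\to0$ when $\eta$ is small enough, a contradiction.

In (c), every $A\notin\mathcal V^\circ$ has $\operatorname{cov}_\beta(A)\ge1$, and hence $\sum_ju_j^A\ge1$. For $\eta\le4\gamma^2$, each squared term is at most $\gamma^{-d}\eta/(4\gamma^2)$. So $\Gamma<1/6$ for small $\eta$, again a contradiction. ∎

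## 6 Evaluation

We now evaluate the bounds for specific key structures. All comparisons are analytical.

### 6.1 Equal Message Lengths

Fix $\varepsilon$, let $|U|=O(N)$, and allow the additive error of Theorem 1(a). The *cost* of a protocol is $\max_jb_j$. For $\kappa\ge1$, put $\mathcal A_\kappa=\{A:\operatorname{cov}(A)\le\kappa\}$.

**Corollary 1.** *Suppose that $\alpha$ is not one of the finitely many values $\operatorname{err}(\mathcal A_\kappa)$. Let $\kappa\ge1$ be least with $\operatorname{err}(\mathcal A_\kappa)<\alpha$. If $\kappa>1$, the optimal cost is $\Theta(N^{1-1/\kappa})$, with or without privacy. If $\kappa=1$, it is $O(\log^2N)$.*

*Proof.* Take all $\beta_j=1/\kappa$, so that $\mathcal V=\mathcal A_\kappa$. Theorem 1(a) gives the upper bounds. If $\kappa>1$, then $\mathcal V^\circ=\mathcal A_{\kappa'}$ for some $1\le\kappa'<\kappa$. Its error exceeds $\alpha$, so Theorem 1(c) applies. ∎

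For three DHs, $E_1=1/2$ and $E_2=1/7$, and the complex generated by $\{1,2\}$ and $\{2,3\}$ has error $1/3$. The optimal costs are as follows.

| Shared keys | $\alpha>\frac12$ | $\frac13<\alpha<\frac12$ | $\frac17<\alpha<\frac13$ | $\alpha<\frac17$ |
|---|---|---|---|---|
| None | polylog | $N^{1/2}$ | $N^{1/2}$ | $N^{2/3}$ |
| $\{1,2\},\{2,3\}$ | polylog | polylog | $N^{1/2}$ | $N^{1/2}$ |
| All pairs | polylog | polylog | polylog | $N^{1/3}$ |
| $\{1,2,3\}$, as in DP-DICE | polylog | polylog | polylog | polylog |

### 6.2 Keys of $t$ DHs vs. a Group Key

Let $\mathcal K$ consist of all groups of size at most $t$. A nonempty $A$ with $|A|\le t$ has $\operatorname{cov}(A)=1$. A larger $A$ has $\operatorname{cov}(A)=|A|/t$, as shown by the packing $u_j=1/t$ and the uniform cover by its $t$-subsets. If $E_k<\alpha<E_{k-1}$ and $k>t$, the optimal cost is therefore

$$\Theta\big(N^{1-t/k}\big).$$

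The default in the experiments of [1] is $d=20$. For the ten nodes $1,2,4,6,9,12,15,17,19,20$, the absolute values of the Lagrange basis polynomials at $0$ sum to less than $40$. Hence $E_9>1/40$. By Theorem 1(c), a relative error of $2.5\%$ costs $\Omega(N^{0.9})$ bits without keys and $\Omega(N^{0.8})$ bits with all pairwise keys. With the group key, $O(\log N)$ bits suffice. These statements are asymptotic, and our constants are too weak to give useful bounds at practical $N$.

### 6.3 Many DHs

**Corollary 2.** *Suppose that every key is held by at most $t$ DHs and that $N\ge576^2$. Every $(1/3,N/24)$-accurate protocol has cost at least*

$$(5760\,d)^{-4t-4}\,N^{1-2t/\sqrt d}.$$

*If $d\ge\log_2^2N$, the cost is at least $N/(\log N)^{O(t)}$, with an absolute constant in the exponent.*

*Proof.* We use the following inequality from [12]. If a polynomial lies in an interval of length $L$ at $0,\dots,d$ and has a derivative of magnitude at least $s$ somewhere in $[0,d]$, then its degree is at least $\sqrt{sd/(s+L)}$. Taking $s=1/2$ and $L=3/2$ shows that $E_{k-1}>1/2$ for $k=\lceil\sqrt d/2\rceil$.

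Pad all messages to the cost $b$. Apply Theorem 3 with $\mathcal A=\{A:|A|<k\}$, $g=1/6$ and $u_j^A=1/t$. Then $\gamma=(5760d)^{-2}$. With $\mu=b/(4\gamma^2N)$ and $x=d\gamma^{-1/2}\mu^{1/(2t)}$, we get

$$\frac16\le\sqrt N\sum_{i\ge k}x^i.$$

If $x\le N^{-1/(2k)}/13$, the right side is at most $1/12$, which is impossible. So

$$\mu>\Big(\frac{\gamma}{169d^2}\Big)^tN^{-t/k}\ge\gamma^{2t}N^{-2t/\sqrt d},$$

and the first bound follows.

For the second bound, give empty sets to all but $d'=\lceil\log_2^2N\rceil$ DHs. The CPs can compute the messages of the other DHs from the keys. This leaves a protocol for $d'$ DHs whose keys are still held by at most $t$ DHs each. Apply the first bound and note that $N^{2t/\sqrt{d'}}\le4^t$. ∎

### 6.4 Our Bound vs. the Gap-Parity Bound

In Gap-Parity [3], $d$ players hold $N$-bit strings. The referee must decide, with probability at least $2/3$, whether their XOR has weight below $N/3$ or above $2N/3$.

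**Corollary 3.** *For fixed $d\ge2$, the classical cost of Gap-Parity without shared keys is $\Theta(N^{1-1/d})$.*

*Proof.* Let $\nu_0$ and $\nu_1$ be uniform on the vectors of even and odd parity. They agree on every proper subset of $[d]$. Apply Theorem 2 with $\sqrt\gamma=1/(180d)$ and $u_j=1$. By Markov's inequality, $X^h$ is a valid instance with answer $h$, except with probability $1/12$. Hence $\Gamma\ge1/6$, which gives $\prod_jb_j=\Omega(N^{d-1})$.

Conversely, each player picks a pairwise independent sample of positions at rate about $CN^{-1/d}$. It sends the seed and its bits at these positions, giving up if the sample exceeds $20d$ times its expected size. The common positions form a pairwise independent sample of expected size about $C^d$. For a large constant $C$, Chebyshev's inequality shows that the majority of their parities is correct with probability at least $9/10$. ∎

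## 7 Related Work

Earlier work falls into three groups.

**Private Cardinality Estimation.** The protocols in [1, 2, 13, 14] merge sketches under secure computation, and Hehir et al. [15] merge sketches that are themselves private. All of them use a hash function common to all DHs. Mironov et al. [16] study sketching without shared randomness for comparing two datasets. Estimating a union from low-order intersections is due to Linial and Nisan [5], and the error was analyzed further in [6]. Their impossibility results concern estimators that are given only intersection sizes. Ours allow arbitrary messages.

**Simultaneous Messages with Restricted Randomness.** For two players with private coins, the square-root bound for equality is due to Newman and Szegedy [17] and Babai and Kimmel [18]. Fischer et al. [19] extend square-root bounds to many players, and Bavarian et al. [20] treat two players with imperfectly shared randomness.

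The model in which every $t$ players share a key is from Gavinsky et al. [3], as is the use of Finner's inequality to analyze it. Their bounds hold even for quantum messages, a setting pursued further in [21]. Our bounds are classical. To our knowledge, Theorem 2 is the first to handle arbitrary distributions with matching marginals, arbitrary key structures and unequal message lengths.

**Techniques.** Our pools resemble the allocation of hash shares in one-round join algorithms [22]. Barnes et al. [23] bound the trace of the Fisher matrix of a short message. Lemma 3 bounds its operator norm, at the price of perturbing the input. Choosing the hard instance after the players' channels also underlies the private-coin testing bounds of Acharya et al. [24]. The derivation of (5) is the usual stability argument for proximal maps [25], and penalizing only the displacement of the mean follows Marton's transport cost [26].

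## 8 Conclusion and Future Work

We determined how the accuracy of one-message cardinality estimation depends on who shares keys with whom. The keys and budgets decide which intersections are visible. No protocol improves on the best inclusion–exclusion formula over those intersections, and differential privacy does not change the exponents. In particular, with many DHs, keys of small groups cannot replace the group key of DP-DICE.

Several questions remain. Our bounds differ by a factor of $\log(2|U|/N)$ for large universes, and they do not settle the cost when $\alpha$ equals a threshold exactly. We have not optimized the dependence on $d$ or the secure computation performed by the CPs. Finally, our hard inputs are not constructed efficiently. It would be useful to know what changes when accuracy is required only on inputs that an efficient adversary can find.

## References

[1] P. Wang, C. Yang, D. Xie, J. Zhao, H. Li, J. Tao, X. Guan. An effective and differentially private protocol for secure distributed cardinality estimation. SIGMOD 2023. arXiv:2302.02158.

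[2] C. Hu et al. How to make private distributed cardinality estimation practical, and get differential privacy for free. USENIX Security 2021.

[3] D. Gavinsky, T. Ito, G. Wang. Shared randomness and quantum communication in the multi-party model. CCC 2013. arXiv:1210.1535.

[4] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[5] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica 10, 1990.

[6] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. Combinatorica 16, 1996.

[7] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.

[8] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. Linear Algebra Appl. 26, 1979.

[9] G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Approximations of general independent distributions. STOC 1992.

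[10] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[11] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20, 1992.

[12] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 1994.

[13] S. G. Choi, D. Dachman-Soled, M. Kulkarni, A. Yerukhimovich. Differentially-private multi-party sketching for large-scale statistics. PoPETs 2020.

[14] B. Ghazi et al. Multiparty reach and frequency histogram: private, secure, and practical. PoPETs 2022.

[15] J. Hehir, D. Ting, G. Cormode. Sketch-Flip-Merge: mergeable sketches for private distinct counting. ICML 2023.

[16] I. Mironov, M. Naor, G. Segev. Sketching in adversarial environments. STOC 2008.

[17] I. Newman, M. Szegedy. Public vs. private coin flips in one round communication games. STOC 1996.

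[18] L. Babai, P. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. CCC 1997.

[19] O. Fischer, R. Oshman, U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. SIROCCO 2016.

[20] M. Bavarian, D. Gavinsky, T. Ito. On the role of shared randomness in simultaneous communication. ICALP 2014. arXiv:1508.06395.

[21] P. Montealegre, I. Rapaport, J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.

[22] P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS 2013.

[23] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR 21, 2020.

[24] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. IEEE Trans. Inf. Theory 66, 2020.

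[25] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93, 1965.

[26] K. Marton. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal. 6, 1996.
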